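# Singular innovations and minimax prediction in the Functional Autoregressive Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge regularization is known to give the minimax prediction rate in the Functional Autoregressive Model (FAR) when the autocorrelation operator maps into the Cameron–Martin space of the noise. Several standard benchmark models violate this condition. This paper shows that the Feldman–Hájek dichotomy between equivalent and singular Gaussian measures is also a dichotomy between prediction rates. Over operators with range in a closed subspace $E$, the classical rate is minimax if and only if $E$ contains a nonzero Cameron–Martin vector. The relevant noise level is the conditional variance of the innovation given its component orthogonal to $E$. The minimax rates of the singular regime are then determined in terms of a roughness index. For operators of arbitrary rank they have one phase transition. For operators of bounded rank they have two, and beyond the second one prediction is possible at the parametric rate $1/n$. The ridge estimator gains nothing from singularity, however it is tuned. A single data-driven predictor attains all the upper bounds, up to an additive term $\log\log n/n$.

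## 1 Introduction

Forecasting a sequence of curves is a central task of functional data analysis. Its basic model is the functional autoregressive process of Bosq [3],
$$X_{t+1}=\rho X_t+\varepsilon_{t+1},\qquad t\in\mathbb Z. \tag{1}$$
Here $\rho$ is a bounded operator on a Hilbert space and $(\varepsilon_t)$ is a white noise with covariance operator $C_\varepsilon$.

The usual predictors regularize the inverse covariance of $X_t$, by principal components [3] or by a ridge penalty [13, 17]. Predictive factors were introduced in [11]. The empirical study [8] found no gain from this refinement and concluded that the simple predictor is practically optimal. For independent data, rates for operator-valued regression are given in [6, 7, 10, 14]. The parameter classes of these four papers are defined by smoothness, so they always contain operators whose outputs are fully masked by the noise.

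Mas and Roche [13] recently gave a minimax theory for (1). With polynomial regularity of order $b$, their rate is $n^{-b/(b+1)}$ and it is attained by the ridge estimator. Their lower bound uses the Feldman–Hájek theorem, through the *left-regularity* condition
$$\|C_\varepsilon^{-1/2}\rho\|_\infty<\infty . \tag{2}$$
This condition makes the transition laws of the chain equivalent to the law of the noise. In finite dimension it follows from the invertibility of $C_\varepsilon$. For curves it is a real restriction: it fails for all the kernels simulated in [8] when the innovations are Brownian bridges.

The present paper determines what happens without (2). There are three main findings.

1. For any closed subspace $E$, the minimax risk over operators with range in $E$ is of order $(\sigma_E^2/n)^{b/(b+1)}$, up to a term $o(n^{-b/(b+1)})$. The conditional variance $\sigma_E^2$ vanishes exactly when every nonzero shift in $E$ makes the law of the noise singular.
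2. In the singular regime, the exponent $b/(b+1)$ increases with a roughness index until it reaches $(b+1)/(b+2)$, and then stays there.
3. If the rank of $\rho$ is bounded, the exponent increases up to $1$. For example, take Brownian bridge innovations and a kernel $u(s)g(s')$ with $g$ merely square integrable. The rate is $n^{-2/3}$ for $u(s)=\sin\pi s$, whereas $1/n$ is attained for $u(s)=s$.

The estimators use neither $C_\varepsilon$ nor the range of $\rho$.

The closest earlier idea is due to Diks and Wouters [9]. For a finite-dimensional signal observed with noise, they predict the noise inside the signal space from the noise outside it. They prove consistency, and note that denoising is perfect when the signal and noise spaces do not overlap. The quantity $\sigma_E^2$ is the infinite-dimensional form of their residual error. It is the trace of a shorted operator in the sense of [2]. One of the two estimators below is a regularized, multiscale version of reduced-rank regression and canonical analysis [1, 4]. Its analysis uses the near isotropy of a noise Gram matrix, as in [5]. To the best of our knowledge, the dichotomy, the rates and the peeling estimator of Section 3.1 are new.

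Section 2 sets the functional framework. Section 3 describes the estimators and the assumptions. Section 4 states the lower bounds and then the upper bounds. Examples are given in Section 5 and open questions in Section 6. The proofs occupy Section 7 and the Appendix.

## 2 Functional framework

### 2.1 Hilbert spaces and operators

Let $\mathbf H$ be a real separable Hilbert space of infinite dimension. The operator and Hilbert–Schmidt norms are denoted by $\|\cdot\|_\infty$ and $\|\cdot\|_2$, and $\mathcal S_2$ is the Hilbert–Schmidt class. We write $(x\otimes y)h=\langle y,h\rangle x$. The singular values of $T$ are $s_1(T)\ge s_2(T)\ge\cdots$. The orthogonal projection on a closed subspace $E$ is $\Pi_E$. The order between self-adjoint operators is $\preceq$, and $T+\delta$ stands for $T+\delta\,\mathrm{Id}$.

### 2.2 Gaussian functional data

Let $\varepsilon\sim\mathcal N(0,C_\varepsilon)$. The laws of $\varepsilon$ and $u+\varepsilon$ are equivalent if $u$ lies in the Cameron–Martin space $\mathrm{Im}\,C_\varepsilon^{1/2}$, and mutually singular otherwise. For a closed subspace $E$ and $\delta>0$, set
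$$\sigma_E^2=\mathbb E\big\|\varepsilon-\mathbb E[\varepsilon\mid \Pi_{E^\perp}\varepsilon]\big\|^2,$$
$$v_E(\delta)=\inf\big\{\mathbb E\|\Pi_E\varepsilon-K\varepsilon\|^2+\delta\|K\|_2^2:\ K\in\mathcal S_2,\ K|_E=0\big\}.$$
Thus $v_E(\delta)$ is the penalized error made when the noise inside $E$ is predicted from the noise outside $E$.

**Proposition 1.** *Let $M=\{h:\ C_\varepsilon^{1/2}h\in E\}$. Then*
$$\sigma_E^2=\|C_\varepsilon^{1/2}\Pi_M\|_2^2=\lim_{\delta\downarrow0}v_E(\delta).$$
*In particular, $\sigma_E=0$ if and only if $E\cap \mathrm{Im}\,C_\varepsilon^{1/2}=\{0\}$. Moreover, every unit vector $u\in E$ satisfies*
$$\langle u,(C_\varepsilon+\delta)^{-1}u\rangle^{-1}\le v_E(\delta)+\delta, \tag{3}$$
*with equality when $E=\mathbb Ru$.*

## 3 Model

The innovations in (1) are i.i.d. $\mathcal N(0,C_\varepsilon)$. The process is stationary, with covariance $C=\rho C\rho^*+C_\varepsilon$. An estimator $\hat\rho$ is a bounded operator computed from $X_1,\dots,X_n$. As in [13], its risk is
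$$\mathcal R(\hat\rho)=\mathbb E\|(\hat\rho-\rho)X_{n+1}\|^2 .$$

### 3.1 Estimation procedure

Fix $\alpha>0$ and an integer $1\le D\le\log_2n$. Starting at time $1$, take consecutive blocks of times $\mathcal T_0,\dots,\mathcal T_D$ of lengths
$$m_0=\lfloor n/4\rfloor,\qquad m_k=\lfloor n/(16\bar k^2)\rfloor\quad\text{with}\quad \bar k=\min(k,D+1-k).$$
Their total length is at most $n/2$. Let $\Sigma$ be the covariance of $Z_t=(X_t,X_{t+1})\in\mathbf H^2$. Let $\hat\Sigma_k$ and $\hat C_k$ be the averages of $Z_t\otimes Z_t$ and $X_t\otimes X_t$ over $\mathcal T_k$.

Let $S$ be the span of the eigenvectors of $\hat C_0$ with eigenvalue at least $\alpha$. Put $\Pi=\Pi_S$ and $z_t=\hat C_0^{-1/2}\Pi X_t$. For $k\ge1$, least squares on block $k$ gives
$$G_k=\frac1{m_k}\sum_{t\in\mathcal T_k}z_t\otimes z_t,\qquad \hat\Theta_k=\Big(\frac1{m_k}\sum_{t\in\mathcal T_k}X_{t+1}\otimes z_t\Big)G_k^{-1}.$$
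Both estimators below have the form $\tilde\Theta\hat C_0^{-1/2}\Pi$ for some $\tilde\Theta:S\to\mathbf H$. An estimator is replaced by $0$ if it is undefined or if its operator norm exceeds $t_n=\exp(\log^2n)$.

**The peeling estimator.** Choose powers of two $p_k=2^{1-k}p_1$, $k\le D$. Let $P_1$ be the identity of $S$. For $k<D$, restrict $\hat\Theta_k$ to $\mathrm{Im}P_k$, and let $P_{k+1}$ be the projection on its first $\min(p_{k+1},\operatorname{rank}P_k)$ right singular vectors. With $P_{D+1}=0$, set
$$\tilde\Theta=\sum_{k=1}^D\hat\Theta_k(P_k-P_{k+1}).$$
At each stage, the fit is kept on the half of the directions where it is *smallest*. The other half is estimated again from fresh data. On the retained half the noise outside the range of $\rho$ is small, and so is the part of the noise inside the range that it determines.

**The canonical estimator.** Take $D=2$. Let $W_\delta$ be the lower right block of $(\hat\Sigma_0+\delta)^{-1}$. It serves as a proxy for $(C_\varepsilon+\delta)^{-1}$. Given $\theta\in[0,1]$ and integers $i_1\le i_2$ and $r$, put
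$$W=\sum_{i=i_1}^{i_2}2^{-i\theta}\,W_{2^{-i}} .$$
Let $P$ be the projection on the first $\min(r,\dim S)$ right singular vectors of $W^{1/2}\hat\Theta_1G_1^{1/2}$, and let $\mathcal V=G_1^{-1/2}\,\mathrm{Im}P$. Then $\tilde\Theta=\tilde\Theta\Pi_{\mathcal V}$ is the least squares coefficient of $X_{t+1}$ on $\Pi_{\mathcal V}z_t$ over $\mathcal T_2$.

**The data-driven estimator.** Let $\ell=\lceil\log^2n\rceil$. Consider all estimators of the two types with
$$-\log_2\alpha,\ i_1,\ i_2,\ r,\ \ell\theta\in\{0,\dots,\ell\},\qquad p_1\le n.$$
Let $\hat\rho^{\rm ad}$ minimize $\sum_{0.6n<t\le0.8n}\|X_{t+1}-\hat\rho X_t\|^2$ over this list.

### 3.2 Assumptions

Fix $a>1$, $b\in[a,2a]$, $q\in(0,1)$ and $L\ge1$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $C_\varepsilon$, which need not be injective.

**Stationarity and smoothness of the data.**
$$\mathbf A_1:\qquad \|\rho\|_\infty\le q,\qquad \mu_j\le Lj^{-a}\quad(j\ge1).$$

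**Right-regularity of the autocorrelation operator.**
$$\mathbf A_2:\qquad \mathbf B(\alpha):=\alpha^2\|\rho(C+\alpha)^{-1/2}\|_2^2\le L\alpha^{b/a}\quad(\alpha>0).$$
The function $\mathbf B$ is the bias term of [13]. Their polynomial examples have eigenvalues $j^{-1-\eta}$ and $\|\rho e_j\|^2\asymp j^{-1-\beta}$ in the eigenbasis of $C$. For $\beta\neq1+\eta$, they correspond to $a=1+\eta$ and $b=a+\min(\beta,a)$. When $b=a$, the assumption holds as soon as $\|\rho\|_2^2\le L$.

**Roughness of the range.** For $\kappa\in[0,1]$ and $E=\overline{\mathrm{Im}\,\rho}$,
$$\mathbf A_3(\kappa):\qquad v_E(\delta)\le L\delta^\kappa\quad(0<\delta\le1).$$
Since $v_E\le\operatorname{tr}C_\varepsilon$, the value $\kappa=0$ imposes no roughness. If $\kappa>0$ and $\rho\ne0$, then (2) fails by Proposition 1.

The constants in $\lesssim$ and $\asymp$ depend only on $a,b,q,L$ and, where relevant, on $\kappa$ and $r$.

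## 4 Main results

We consider three models.

- $\mathfrak M(C_\varepsilon,E)$: the covariance $C_\varepsilon$ and a closed subspace $E$ are fixed, and $\rho$ ranges over the operators with $\mathrm{Im}\,\rho\subset E$ that satisfy $\mathbf A_1$ and $\mathbf A_2$. Here we assume $l j^{-a}\le\mu_j\le Lj^{-a}$ for some $l>0$, on which constants may also depend.
- $\mathfrak M_\kappa$: all pairs $(\rho,C_\varepsilon)$ satisfying $\mathbf A_1$, $\mathbf A_2$ and $\mathbf A_3(\kappa)$.
- $\mathfrak M_{\kappa,r}$: the pairs in $\mathfrak M_\kappa$ with $\operatorname{rank}\rho\le r$, where $r\ge1$.

The minimax risk is $\mathfrak E_n(\mathfrak M)=\inf_{\hat\rho}\sup_{\mathfrak M}\mathcal R(\hat\rho)$. Put $\gamma=a\kappa$ and, for $\kappa<1$, $\kappa'=\kappa/(1-\kappa)$. Define
$$\psi_n=\begin{cases}n^{-\frac b{b+1-\kappa'}}&\text{if }\kappa<\frac1{b+2},\\[1mm] n^{-\frac{b+1}{b+2}}&\text{if }\kappa\ge\frac1{b+2},\end{cases}
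\qquad
\varphi_n=\begin{cases}n^{-\frac b{b+1-\gamma}}&\text{if }\gamma<\frac12,\\[1mm] (n\sqrt{\log n})^{-\frac{2b}{2b+1}}&\text{if }\gamma=\frac12,\\[1mm] n^{-\frac{b(1+2\gamma)}{2b+1}}&\text{if }\frac12<\gamma<\frac{b+1}{2b},\\[1mm] n^{-1}&\text{if }\gamma\ge\frac{b+1}{2b}.\end{cases}$$
Both equal the classical rate $n^{-b/(b+1)}$ at $\kappa=0$.

### 4.1 Lower bound

**Theorem 2.**

(i) *For every closed subspace $E$,*
$$\liminf_n\ n^{\frac b{b+1}}\,\mathfrak E_n(\mathfrak M(C_\varepsilon,E))\gtrsim(\sigma_E^2)^{\frac b{b+1}}.$$

(ii) *For large $n$, $\mathfrak E_n(\mathfrak M_\kappa)\gtrsim\psi_n$.*

(iii) *For large $n$, $\mathfrak E_n(\mathfrak M_{\kappa,r})\gtrsim\varphi_n$.*

### 4.2 Upper bound

**Theorem 3.**

(i) *For every closed subspace $E$,*
$$\limsup_n\ n^{\frac b{b+1}}\sup_{\mathfrak M(C_\varepsilon,E)}\mathcal R(\hat\rho^{\rm ad})\lesssim(\sigma_E^2)^{\frac b{b+1}}.$$

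(ii) *Let $a>\sqrt2$. A peeling estimator satisfies $\sup_{\mathfrak M_\kappa}\mathcal R\lesssim\psi_n$ if $\kappa\ne1/(b+2)$. At $\kappa=1/(b+2)$ the bound is $\psi_n\log^3n$.*

(iii) *A canonical estimator satisfies $\sup_{\mathfrak M_{\kappa,r}}\mathcal R\lesssim\varphi_n$.*

(iv) *The estimator $\hat\rho^{\rm ad}$ satisfies the bounds in (ii) and (iii), up to an additive term of order $\log\log n/n$.*

No eigengap and no lower bound on the singular values of $\rho$ is required. Parts (i) of the two theorems and Proposition 1 give the announced dichotomy.

**Corollary 4.** *If $E\cap\mathrm{Im}\,C_\varepsilon^{1/2}\ne\{0\}$, then $\mathfrak E_n(\mathfrak M(C_\varepsilon,E))\asymp(\sigma_E^2/n)^{b/(b+1)}$ for large $n$. Otherwise $\mathfrak E_n(\mathfrak M(C_\varepsilon,E))=o(n^{-b/(b+1)})$.*

**Remark 5.** In the least favorable rank-one models, the signal-to-noise ratio of the $i$-th output coordinate is proportional to $d_i\asymp i^{\gamma-1}$, for $\gamma>0$. The divergence of $\sum d_i$ is the failure of the Cameron–Martin condition. The divergence of $\sum d_i^2$, which starts at $\gamma=1/2$, is the failure of the Hilbert–Schmidt condition in the Feldman–Hájek theorem. Both conditions are thus visible in $\varphi_n$.

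**Remark 6.** Some restriction on $a$ is necessary in Theorem 3(ii). When $a$ is close to $1$, there are values $1-1/a<\kappa<1/(b+2)$. For them $\varphi_n/\psi_n\to\infty$, so Theorem 2(iii) rules out the rate $\psi_n$.

### 4.3 The ridge estimator in the singular regime

Let $C_n=n^{-1}\sum_{t<n}X_t\otimes X_t$ and $D_n=n^{-1}\sum_{t<n}X_{t+1}\otimes X_t$. The ridge estimator is $\hat\rho_\alpha=D_n(C_n+\alpha)^{-1}$.

**Proposition 7.** *For large $n$ there is a model in $\mathfrak M_{1,1}$ under which $\mathcal R(\hat\rho_{\hat\alpha})\gtrsim n^{-b/(b+1)}$ for every data-dependent choice $\hat\alpha>0$.*

Since $\mathfrak M_{1,1}\subset\mathfrak M_{\kappa,r}\subset\mathfrak M_\kappa$, the ridge estimator loses a power of $n$ in the settings of Theorem 3(ii) and (iii) whenever $\kappa>0$.

## 5 Examples

Let $\mathbf H=L^2([0,1])$ and let the innovations be Brownian bridges. Then $a=2$ and the Cameron–Martin space is $H^1_0$. Take $\rho=u\otimes g$ with $\|u\|=1$ and $\|g\|\le q$. Assumption $\mathbf A_2$ holds with $b=2$.

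If $u\in H_0^1$, the minimax rate over $g$ is $n^{-2/3}$ by Corollary 4.

Suppose instead that $u$ is continuous and $u(0)\ne0$. Let $x=\eta^{-1}\mathbf 1_{[0,\eta]}$ with $\eta=\sqrt\delta$. Then $\langle x,u\rangle\to u(0)$ as $\delta\to0$, and $\langle x,(C_\varepsilon+\delta)x\rangle\le2\sqrt\delta$. The equality case of (3) and the Cauchy–Schwarz inequality give $\mathbf A_3(1/2)$, with $L$ depending on $u$. Hence $\gamma=1$, and the canonical estimator has risk $O(1/n)$ uniformly in $g$.

The same holds if $u(1)\ne0$. This covers the Gaussian kernel $c\,e^{-(s^2+s'^2)/2}$, the constant kernel and the two sloping planes of [8]. It also holds if $u$ has an interior jump: take for $x$ the difference of the local averages on the two sides of the jump.

For an example of infinite rank, let $E$ consist of the functions that are constant on each interval $(2^{-k-1},2^{-k}]$. Then $E\cap H^1_0=\{0\}$, and the risk of $\hat\rho^{\rm ad}$ is $o(n^{-b/(b+1)})$.

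## 6 Conclusion and Perspectives

The difficulty of forecasting a FAR process depends on the position of the range of $\rho$ relative to the noise, as well as on regularity. Left-regularity describes the least favorable position. In the singular position, the next curve carries an almost noiseless copy of its own conditional mean, and this copy can be located from the data.

Two gaps remain for operators of arbitrary rank: the logarithmic factor at $\kappa=1/(b+2)$, and the range $a\le\sqrt2$. The analysis also assumes Gaussian innovations and fully observed curves. Discretization and measurement errors should put a floor on the usable values of $\delta$, and the resulting rates would be of practical interest. Finally, the sample splitting is designed for the proofs, and no claim is made about performance in small samples.

## 7 Proofs

Section 7.1 proves Proposition 1 and two spectral bounds. Sections 7.2 and 7.3 treat the lower and upper bounds, and Section 7.4 treats the ridge estimator. Throughout, $n$ is large.

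### 7.1 Technical results about operators

Define
$$V_E(\delta)=\inf\{\mathbb E\|\varepsilon-K\varepsilon\|^2+\delta\|K\|_2^2:\ K\in\mathcal S_2,\ K|_E=0\}.$$

**Proof of Proposition 1.** Write $\varepsilon=C_\varepsilon^{1/2}\xi$ with $\xi$ isonormal. Observing $\Pi_{E^\perp}\varepsilon$ amounts to observing $\xi$ on the closure of $C_\varepsilon^{1/2}E^\perp$, which is $M^\perp$. The residual is therefore $C_\varepsilon^{1/2}\Pi_M\xi$. This gives the first formula and the criterion for $\sigma_E=0$.

By optimality of conditional expectation, and by replacing $K$ with $\Pi_EK$,
$$\sigma_E^2\le v_E(\delta)\le V_E(\delta)\le\operatorname{tr}C_\varepsilon .$$
The conditional expectation of $\varepsilon$ given its first $k$ coordinates in a basis of $E^\perp$ has the form $K_k\varepsilon$, where $K_k$ has finite rank and vanishes on $E$. Martingale convergence then shows that
$$V_E(\delta)\downarrow\sigma_E^2\quad\text{as }\delta\downarrow0, \tag{4}$$
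and the same follows for $v_E$.

The left side of (3) is the minimum of $\langle x,(C_\varepsilon+\delta)x\rangle$ under the constraint $\langle x,u\rangle=1$. Given an admissible $K$, take $x=u-K^*u$. Since $K^*u\perp E$, the constraint holds and $\|x\|^2\le1+\|K\|_2^2$. Also $\langle x,\varepsilon\rangle=\langle u,\Pi_E\varepsilon-K\varepsilon\rangle$. This proves (3). When $E=\mathbb Ru$, equality is obtained with $K=u\otimes(u-x)$, where $x\propto(C_\varepsilon+\delta)^{-1}u$ is the minimizer. ∎

**Lemma 8.** *Under $\mathbf A_1$, for all $\delta>0$,*
$$\operatorname{tr}C(C+\delta)^{-1}\lesssim\delta^{-1/a},\qquad V_E(\delta)\lesssim v_E(\delta)+\delta^{1-1/a}.$$
*In particular, $s_j(C)\lesssim j^{-a}$.*

**Proof.** We have $C=\sum_{k\ge0}C^{(k)}$, where $C^{(k)}=\rho^kC_\varepsilon\rho^{*k}$ has eigenvalues at most $Lq^{2k}j^{-a}$. Hence
$$\operatorname{tr}C(C+\delta)^{-1}\le\sum_k\operatorname{tr}C^{(k)}(C^{(k)}+\delta)^{-1}\lesssim\sum_k(q^{2k}/\delta)^{1/a}\lesssim\delta^{-1/a}.$$
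The minimization defining $V_E$ splits along $E\oplus E^\perp$, and the first part equals $v_E(\delta)$. For the second part, take $K=C'(C'+\delta)^{-1}$ with $C'=\Pi_{E^\perp}C_\varepsilon\Pi_{E^\perp}$. Its cost is $\delta\operatorname{tr}C'(C'+\delta)^{-1}\lesssim\delta^{1-1/a}$. ∎

### 7.2 Lower bound

Since $\varepsilon_{n+1}$ is centered and independent of the sample,
$$\mathcal R(\hat\rho)\ge\mathbb E\|(\hat\rho-\rho)C_\varepsilon^{1/2}\|_2^2. \tag{5}$$
Assumption $\mathbf A_2$ will be checked as follows. Suppose that $\rho$ vanishes on the orthogonal complement of finitely many orthonormal eigenvectors $g_j$ of $C_\varepsilon$, with eigenvalues at least $\lambda>0$. Since $C\succeq C_\varepsilon$ and $x^2/(1+x)\le x^{b/a}$ for $x>0$,
$$\mathbf B(\alpha)\le(\alpha/\lambda)^{b/a}\|\rho C_\varepsilon^{1/2}\|_2^2,\qquad \|\rho\|_2^2\le\lambda^{-1}\|\rho C_\varepsilon^{1/2}\|_2^2 .$$
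Thus, if $\lambda\asymp J^{-a}$, both $\mathbf A_2$ and $\|\rho\|_\infty\le q$ hold whenever
$$\|\rho C_\varepsilon^{1/2}\|_2^2\le c\,J^{-b}\quad\text{for a small enough constant }c. \tag{6}$$
We use the lemmas of Assouad, Fano and Varshamov–Gilbert, and the two-point method; see [16, Chapter 2].

**Proof of Theorem 2(i).** Assume $\sigma_E>0$. By Proposition 1, the singular value decomposition of $C_\varepsilon^{1/2}\Pi_M$ gives orthonormal $h_1,\dots,h_k\in M$ and orthonormal $u_1,\dots,u_k\in E$ such that
$$C_\varepsilon^{1/2}h_i=\sqrt{\nu_i}\,u_i,\qquad \sigma_E^2/2\le\sum_{i\le k}\nu_i\le\sigma_E^2.$$
Let $g_j$ be the eigenvectors of $C_\varepsilon$ and let $J=\lfloor c(n/\sigma_E^2)^{1/(b+1)}\rfloor$. For $\omega\in\{\pm1\}^{k\times J}$, set
$$A_\omega=\frac1{4\sqrt n}\sum_{i,j}\omega_{ij}\,h_i\otimes g_j,\qquad \rho_\omega=C_\varepsilon^{1/2}A_\omega C_\varepsilon^{-1/2}.$$
The range of $\rho_\omega$ lies in $E$, and $\|\rho_\omega C_\varepsilon^{1/2}\|_2^2\le\sigma_E^2J/n$. So (6) holds for small $c$.

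Since $\|A_\omega\|_2\to0$, we have $C\preceq2C_\varepsilon$. Conditioning on $X_0$, the Cameron–Martin formula and convexity give
$$\mathbf{KL}\big(\mathcal N(0,C)\,\|\,\mathcal N(0,C_\varepsilon)\big)\le\|A_\omega\|_2^2\to0.$$
At a cost $o(1)$ in total variation, we may thus start every chain from $X_1\sim\mathcal N(0,C_\varepsilon)$. The covariances of these chains stay below $2C_\varepsilon$.

If $\omega$ and $\omega'$ differ in one entry, the chain rule bounds the divergence between the two chains by $n\|A_\omega-A_{\omega'}\|_2^2=1/4$. By Pinsker's inequality, the two stationary samples are at total variation distance at most $1/2$. Finally,
$$\langle u_i,\rho_\omega C_\varepsilon^{1/2}g_j\rangle=\omega_{ij}\sqrt{\nu_i}/(4\sqrt n).$$
Assouad's lemma and (5) give a risk at least of order $\sigma_E^2J/n$. ∎

**A construction for parts (ii) and (iii).** Fix integers $J,I\ge1$ and $h>0$, and assume that $\gamma<1$ or $I=1$. Take orthonormal vectors of three kinds:

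- *inputs* $g_1,\dots,g_J$, with $C_\varepsilon g_j=J^{-a}g_j$;
- *noisy outputs* $e_1,\dots,e_I$, with $C_\varepsilon e_i=i^{-a}e_i$;
- a vector $w$ with $C_\varepsilon w=0$.

Unless stated otherwise, $C_\varepsilon$ vanishes on the rest of $\mathbf H$. Put $d_1=1$ and $d_i=i^\gamma-(i-1)^\gamma\le i^{\gamma-1}$ for $i\ge2$. For signs $\omega\in\{\pm1\}^J$ and $\varsigma_i$, with $\varsigma_1=1$, set
$$u_0=\sum_{i\le I}\varsigma_i\sqrt{d_i\,i^{-a}}\;e_i,\qquad u=u_0+I^{(\gamma-a)/2}w,\qquad f(x)=hJ^{(a-1)/2}\sum_{j\le J}\omega_j\langle g_j,x\rangle .$$
Then $\|u\|\asymp1$. For $\gamma<1$ we have
$$\langle u,(C_\varepsilon+\delta)^{-1}u\rangle\ge\begin{cases}\frac12\lfloor\delta^{-1/a}\rfloor^\gamma&\text{if }I^{-a}\le\delta\le1,\\ I^{\gamma-a}/\delta&\text{if }\delta<I^{-a}.\end{cases}$$
Both expressions are at least $\delta^{-\kappa}/4$. By Proposition 1, $v_{\mathbb Ru}(\delta)\lesssim\delta^\kappa$ for all $\delta>0$. If $I=1$, then $u=e_1+w$ and $v_{\mathbb Ru}(\delta)\le\delta$, which gives $\mathbf A_3(\kappa)$ for every $\kappa$.

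All the covariances used below satisfy $\mu_j\lesssim j^{-a}$. Multiplying $C_\varepsilon$ by a constant $c_0$ changes $v_E(\delta)$ into $c_0v_E(\delta/c_0)$ and leaves all divergences unchanged. A small $c_0$ therefore gives $\mathbf A_1$ and $\mathbf A_3$ with the prescribed constant $L$. We omit this factor.

The ranges of our operators will be orthogonal to the inputs. The input coordinates of the $X_t$ are then i.i.d., and $\mathbf f=(f(X_0),\dots,f(X_{n-1}))$ has law $\mathcal N(0,h^2\mathrm{Id}_n)$. We add the input coordinates of $X_0$ to the data. Given the inputs, the normalized $i$-th noisy output is a vector with law $\mathcal N(\varsigma_i\sqrt{d_i}\,\mathbf f,\mathrm{Id}_n)$.

In every case $\langle e_1,\rho C_\varepsilon^{1/2}g_j\rangle=h\omega_j/\sqrt J$. Let $\mathbf P_\omega$ be the law of the data, averaged over any randomized parameters. By (5) and the lemmas of Varshamov–Gilbert and Fano, for large $J$,
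$$\max_\omega\mathbf{KL}(\mathbf P_\omega\|\mathbf Q)\le J/100\ \text{ for some law }\mathbf Q\quad\Longrightarrow\quad \mathfrak E_n\gtrsim h^2. \tag{7}$$

**Proof of Theorem 2(ii).** The idea is to hide the noiseless copy of $f$ among decoys. Take all $\varsigma_i=1$ and orthonormal vectors $w_1,\dots,w_J\in\ker C_\varepsilon$. Let $w=J^{-1/2}\sum_j\omega_jw_j$ and
$$\rho x=f(x)u_0+hI^{(\gamma-a)/2}J^{a/2}\sum_{j\le J}\langle g_j,x\rangle w_j .$$
The range of $\rho$ is $E=\mathbb Ru\oplus E'$, where $E'=\operatorname{span}(w_j)\cap w^\perp$. The noise has no component in $E'$, and the optimal $K$ for $\mathbb Ru$ found in Section 7.1 vanishes on $E'$. Hence $v_E\le v_{\mathbb Ru}$. Moreover,
$$\|\rho C_\varepsilon^{1/2}\|_2^2\lesssim h^2(1+JI^{\gamma-a}).$$

The coordinates along the $w_j$ are a fixed multiple of the previous inputs, whatever $\omega$ is. Let $\mathbf Q$ be the law obtained by deleting the term $f(x)u_0$. Then $\mathbf{KL}(\mathbf P_\omega\|\mathbf Q)=nh^2I^\gamma/2$. Choose the parameters as follows.

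- If $\kappa\ge1/(b+2)$, take $I=1$, $J\asymp n^{1/(b+2)}$ and $h^2=cJ^{-b-1}$.
- If $\kappa<1/(b+2)$, then $\gamma<1$. Take $J\asymp n^{1/(b+1-\kappa')}$, $I=\lceil J^{1/(a-\gamma)}\rceil$ and $h^2=cJ^{-b}$. Here $JI^{\gamma-a}\le1$ and $I^\gamma\asymp J^{\kappa'}$.

In both cases (6) and the condition in (7) hold for small $c$, and $h^2\asymp\psi_n$. ∎

For the bounded-rank rates, let $\gamma\le(b+1)/(2b)$ and define
$$J\asymp\varphi_n^{-1/b},\qquad \Phi=\sum_{J\le i\le n}i^{2\gamma-2}.$$
Since $J\lesssim n^{1/b}$, the sum $\Phi$ is of order $J^{2\gamma-1}$, $\log n$ or $n^{2\gamma-1}$, according as $\gamma<1/2$, $\gamma=1/2$ or $\gamma>1/2$. In all three cases,
$$J^{2\gamma-1}+n^{2\gamma-1}\lesssim\Phi,\qquad \frac1n\sqrt{J/\Phi}\asymp J^{-b}\asymp\varphi_n. \tag{8}$$

**Proof of Theorem 2(iii).**

*Step 1: the bound $1/n$.* Take $J=I=1$ and $\rho_\pm=c(w\pm n^{-1/2}e_1)\otimes g_1$. By Proposition 1, $v_E(\delta)\le\delta/n$, so both models belong to $\mathfrak M_{1,1}$ for small $c$. Their divergence is at most $2c^2$, and their squared distance in the norm of (5) is $4c^2/n$. The two-point method gives $\mathfrak E_n\gtrsim1/n$.

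*Step 2: randomizing the range.* Let now $\gamma<(b+1)/(2b)$. Take $J$ as in (8), $I=n$, $h^2=cJ^{-b}$ and $\rho x=f(x)u$. Let $\mathbf H_0$ be a subspace of dimension $2n+4$, orthogonal to the inputs and the noisy outputs. Draw $w$ uniformly from its unit sphere, and set $C_\varepsilon=n^{-a}(\mathrm{Id}-w\otimes w)$ on $\mathbf H_0$. Draw $\varsigma_2,\dots,\varsigma_n$ uniformly and independently. For small $c$, every realization belongs to $\mathfrak M_{\kappa,1}$.

Let $\mathbf Q$ be the corresponding mixture with $h=0$. Given the inputs, the $n$ noisy outputs and the $\mathbf H_0$-component are independent under both mixtures. Their divergences therefore add.

*Step 3: the noisy outputs.* By convexity, the $i$-th output contributes at most $d_i\|\mathbf f\|^2/2$. The $\chi^2$-divergence of $\frac12\mathcal N(y,\mathrm{Id})+\frac12\mathcal N(-y,\mathrm{Id})$ from $\mathcal N(0,\mathrm{Id})$ is $\cosh\|y\|^2-1$. So for $i\ge2$ the contribution is also at most
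$$\log\cosh(d_i\|\mathbf f\|^2)\le d_i^2\|\mathbf f\|^4/2.$$

*Step 4: the hidden noiseless direction.* After multiplication by $n^{a/2}$, the $\mathbf H_0$-component is the $(2n+4)\times n$ matrix
$$Y=(\mathrm{Id}-ww^\top)\Xi+wy^\top,\qquad y=n^{\gamma/2}\mathbf f,$$
where $\Xi$ has i.i.d. standard Gaussian entries. Both laws of $Y$ are invariant under left orthogonal transformations, so $Y^\top Y$ is sufficient. It equals $\mathbf S+yy^\top$, where $\mathbf S$ is an $n\times n$ Wishart matrix with $2n+3$ degrees of freedom.

The density of $\mathbf S$ is proportional to $(\det\mathbf S)^{(n+2)/2}e^{-\operatorname{tr}\mathbf S/2}$, and $Q=y^\top\mathbf S^{-1}y$ has the law of $\|y\|^2/\chi^2_{n+4}$ [15, Section 3.2]. Thus
$$\mathbb EQ=\frac{\|y\|^2}{n+2},\qquad \mathbb EQ^2=\frac{\|y\|^4}{n(n+2)}.$$
Since $\log(1+Q)\ge Q-Q^2/2$, the divergence is
$$\frac{\|y\|^2}2-\frac{n+2}2\,\mathbb E\log(1+Q)\le\frac{\|y\|^4}{4n}.$$

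*Step 5: conclusion.* Use the first bound of Step 3 for $i\le J$ and the second for $i>J$. Since $\mathbb E\|\mathbf f\|^4\le3n^2h^4$, (8) gives
$$\mathbf{KL}(\mathbf P_\omega\|\mathbf Q)\lesssim nh^2J^\gamma+n^2h^4\Phi\lesssim(c+c^2)J .$$
For small $c$, (7) yields $\mathfrak E_n\gtrsim\varphi_n$. ∎

### 7.3 Upper bound

#### 7.3.1 Least squares on one block

All our estimators have norm at most $t_n$ and depend only on $X_1,\dots,X_{n'}$, where $n'=\lfloor0.8n\rfloor+1$. The variable $X_{n+1}-\rho^{n+1-n'}X_{n'}$ is independent of these data and has covariance at most $C$. Hence
$$\mathcal R(\hat\rho)\le\mathbb E\|(\hat\rho-\rho)C^{1/2}\|_2^2+o(1/n). \tag{9}$$
Call an event *negligible* if its probability is at most $\exp(-n^c)$ for some $c>0$. Because of the truncation, such an event contributes $o(1/n)$ to (9).

Write $\alpha=J^{-a}$, where $n^{1/(b+2)}\le J\lesssim n^{1/b}$, and set $\zeta^2=J\log^7n/n$. Let $\mathcal E$ be the event
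$$\pm(\hat\Sigma_k-\Sigma)\preceq\zeta(\Sigma+\alpha),\qquad0\le k\le D. \tag{10}$$
Its complement is negligible by Proposition 13 in the Appendix.

Put $\Theta=\rho\hat C_0^{1/2}\Pi$ and $\Pi^\perp=\mathrm{Id}-\Pi$, so that $\rho X_t=\Theta z_t+\rho\Pi^\perp X_t$. Since $\Pi^\perp\hat C_0\Pi=0$, we have
$$\hat\Theta_k=\Theta+B_k+N_k,$$
where
$$B_k=\rho\Pi^\perp(\hat C_k-\hat C_0)\hat C_0^{-1/2}\Pi G_k^{-1},\qquad N_k=U_kG_k^{-1},\qquad U_k=\frac1{m_k}\sum_{t\in\mathcal T_k}\varepsilon_{t+1}\otimes z_t .$$
The key point is that $\Theta+B_k$ has its range in $\mathrm{Im}\,\rho$.

**Lemma 9.** *Under $\mathbf A_1$ and $\mathbf A_2$, the following hold on $\mathcal E$.*

(a) *$\dim S\le c_2J$ for a constant $c_2\ge1$, $\|G_k-\mathrm{Id}\|_\infty\le8\zeta$, and $\|B_k\|_2^2\lesssim\zeta^2J^{-b}$.*

(b) *For every $T:S\to\mathbf H$ and every $C'\in\{C,\hat C_1,\dots,\hat C_D\}$,*
$$\|(T\hat C_0^{-1/2}\Pi-\rho)C'^{1/2}\|_2^2\lesssim\|T-\Theta\|_2^2+J^{-b}.$$

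(c) *$s_j(\Theta+B_k)^2\lesssim j^{-b-1}$ for all $j$.*

*Moreover, let $T$ be a deterministic bounded operator on $\mathbf H$. Let $P$ be a projection in $S$ determined before block $k$, of rank at most $p$ on $\mathcal E$. Then*
$$\mathbb E\|TU_kP\|_2^2\mathbf 1_{\mathcal E}\le\frac{2p}{m_k}\,\mathbb E\|T\varepsilon\|^2,\qquad \mathbb E\|TN_kP\|_2^2\mathbf 1_{\mathcal E}\lesssim\frac{p+\zeta^2J}{m_k}\,\mathbb E\|T\varepsilon\|^2. \tag{11}$$

**Proof.** By (10), the operators $C+\alpha$ and $\hat C_k+\alpha$ are comparable within a factor $2$, and $\pm(\hat C_k-\hat C_0)\preceq4\zeta(\hat C_0+\alpha)$. The quadratic form of $C$ is at least $\alpha/2$ on unit vectors of $S$, so Lemma 8 bounds $\dim S$. We have $\hat C_0+\alpha\preceq2\hat C_0$ on $S$, and $\hat C_0+\alpha\preceq2\alpha$ on $S^\perp$. The latter gives
$$\|\rho\Pi^\perp(\hat C_0+\alpha)^{1/2}\|_2^2\le4\alpha^2\|\rho(\hat C_0+\alpha)^{-1/2}\|_2^2\le8\,\mathbf B(\alpha)\lesssim J^{-b}.$$
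Parts (a) and (b) follow.

For (c), it suffices to consider $j\le c_2J$. Choose $\alpha'\asymp j^{-a}$ with $\alpha'\ge\max(\alpha,s_{j+1}(C))$. Let $\Pi'$ be the spectral projection of $C$ on $[0,\alpha']$, whose corank is at most $j$. Then
$$\|\rho(C+\alpha)^{1/2}\Pi'\|_2^2\le4\,\mathbf B(\alpha')\lesssim j^{-b}.$$
Now $\Theta$ is $\rho(C+\alpha)^{1/2}$ times an operator of norm at most $2$. Together with (a), this gives $\sum_{i>j}s_i(\Theta+B_k)^2\lesssim j^{-b}$. Since the singular values are bounded and decreasing, (c) follows.

For (11), multiply the $t$-th term of $U_k$ by the indicator of
$$\sum_{s\in\mathcal T_k,\ s\le t}\|Pz_s\|^2\le2pm_k.$$
These indicators are predictable and equal $1$ on $\mathcal E$. Orthogonality of martingale differences gives the first bound. For the second, write $N_kP=U_kP+U_k(G_k^{-1}-\mathrm{Id})P$, and apply the first bound to $P$ and to the identity of $S$. ∎

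#### 7.3.2 The peeling estimator

**Proposition 10.** *Assume $\mathbf A_1$, $\mathbf A_2$ and $\mathrm{Im}\,\rho\subset E$. Let $\alpha=J^{-a}$ with*
$$n^{\frac1{b+2}}\le J\le2n^{\frac{b+1}{b(b+2)}}.$$
*Let $p_1$ be the smallest power of two above $c_2J$, and $p_D$ the largest power of two below $n^{1/(b+2)}$. Then the peeling estimator satisfies*
$$\mathcal R\lesssim J^{-b}+n^{-\frac{b+1}{b+2}}+\sum_{k<D}\bar k^2\,\frac{p_k}n\,V_E\big(np_k^{-b-2}+p_k^{-a}\big). \tag{12}$$

**Proof.** Since $b>1$, we have $\frac{2(b+1)}{b(b+2)}-1<\frac1{b+2}$. Hence $\zeta^2J\le p_D$, and the term $\zeta^2J$ can be dropped in (11) when $p=p_k$.

The projections $Q_k=P_k-P_{k+1}$ are mutually orthogonal and sum to the identity of $S$. So on $\mathcal E$,
$$\|\tilde\Theta-\Theta\|_2^2=\sum_k\|(B_k+N_k)Q_k\|_2^2\lesssim D\zeta^2J^{-b}+\sum_k\|N_kQ_k\|_2^2 ,$$
and $D\zeta^2\to0$. By (11), the term $k=D$ has expectation at most of order $p_D/n$.

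Fix $k<D$ and write $p=p_k$. Let $K\in\mathcal S_2$ vanish on $E$. Then $KN_k=K\hat\Theta_k$, and since $Q_k\preceq P_k$,
$$\|N_kQ_k\|_2\le\|(\mathrm{Id}-K)N_kP_k\|_2+\|K\|_2\,\|\hat\Theta_kQ_k\|_\infty . \tag{13}$$
By the definition of $P_{k+1}$ and Weyl's inequality,
$$\|\hat\Theta_kQ_k\|_\infty\le s_{p/2+1}(\hat\Theta_kP_k)\le s_{p/4+1}(\Theta+B_k)+s_{p/4+1}(N_kP_k).$$
The square of the first term is at most of order $p^{-b-1}$, by Lemma 9(c). For the second, let $T$ be the projection orthogonal to the first $p/8$ eigenvectors of $C_\varepsilon$. Then
$$s_{p/4+1}(N_kP_k)^2\le s_{p/8+1}(TN_kP_k)^2\le\frac8p\|TN_kP_k\|_2^2 .$$
By (11), its expectation on $\mathcal E$ is at most of order $p^{1-a}/m_k$. Applying (11) also to the first term of (13), we obtain
$$\mathbb E\|N_kQ_k\|_2^2\mathbf 1_{\mathcal E}\lesssim\frac p{m_k}\Big\{\mathbb E\|\varepsilon-K\varepsilon\|^2+\big(m_kp^{-b-2}+p^{-a}\big)\|K\|_2^2\Big\}.$$
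Take the infimum over $K$, sum over $k$, and use Lemma 9(b) and (9). ∎

**Proof of Theorem 3(i).** Fix $s>\sigma_E$ and take $J$ within a factor $2$ of $(n/s^2)^{1/(b+1)}$. For each fixed $k$, the argument of $V_E$ in (12) tends to $0$. Moreover $\bar k^2p_k\lesssim k^22^{-k}J$ and $V_E\le\operatorname{tr}C_\varepsilon$. By (4) and dominated convergence, the right side of (12) is at most of order
$$J^{-b}+\frac Jn\big(\sigma_E^2+o(1)\big)\lesssim(s^2/n)^{\frac b{b+1}} .$$
The constant does not depend on $s$. Lemma 11 below transfers this bound to $\hat\rho^{\rm ad}$. Let $s\downarrow\sigma_E$. ∎

**Proof of Theorem 3(ii).** Since $a>\sqrt2$, we have $1-1/a>1/(b+2)$. We may therefore lower $\kappa$ to $\min(\kappa,1-1/a)$ without changing its regime. Then $\kappa'\le a-1$, and Lemma 8 gives $V_E(\delta)\lesssim\delta^\kappa$ for all $\delta>0$.

Take $J$ within a factor $2$ of $\psi_n^{-1/b}$. In both regimes $J^{b+1-\kappa'}\lesssim n$, so that $p_k^{-a}\lesssim np_k^{-b-2}$. The sum in (12) is thus at most of order
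$$n^{\kappa-1}\sum_{k<D}\bar k^2\,p_k^{\,1-(b+2)\kappa}.$$

- If $\kappa<1/(b+2)$, use $\bar k\le k$. The sum is of the order of its first term, $n^{\kappa-1}J^{1-(b+2)\kappa}\asymp\psi_n$.
- If $\kappa>1/(b+2)$, use $\bar k\le D+1-k$. The sum is of the order of its last term, $n^{-(b+1)/(b+2)}$.
- If $\kappa=1/(b+2)$, the sum is at most $D^3\psi_n$. ∎

#### 7.3.3 The canonical estimator

**Proof of Theorem 3(iii).** Lowering $\kappa$ if necessary, assume $\gamma\le(b+1)/(2b)<1$. Let $E=\mathrm{Im}\,\rho$, and take $J$ and $\Phi$ as in (8). Set $\alpha=J^{-a}$ and $\theta=(1-\gamma)/a\in(0,1)$. In the definition of $W$, let $\delta=2^{-i}$ run over $[(c_1n)^{-a},J^{-a}]$, where $c_1$ is the constant of Proposition 13.

*Step 1: the weight.* The lower right block of $(\Sigma+\delta)^{-1}$ is the inverse of the Schur complement
$$C+\delta-\rho C(C+\delta)^{-1}C\rho^*=C_\varepsilon+\delta+\delta\rho C(C+\delta)^{-1}\rho^*.$$
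This operator lies between $C_\varepsilon+\delta$ and $2(C_\varepsilon+\delta)$. By Proposition 13, outside a negligible event, all the values of $\delta$ in use satisfy
$$\tfrac13(C_\varepsilon+\delta)^{-1}\preceq W_\delta\preceq2(C_\varepsilon+\delta)^{-1}.$$
Then (3) and $\mathbf A_3(\kappa)$ give
$$\langle u,Wu\rangle\gtrsim\|u\|^2\sum_\delta\delta^{\theta-\kappa}\asymp\Phi\|u\|^2\qquad(u\in E). \tag{14}$$

The operator $\Omega=W^{1/2}C_\varepsilon W^{1/2}$ has the same nonzero eigenvalues as $C_\varepsilon^{1/2}WC_\varepsilon^{1/2}$. Therefore
$$s_j(\Omega)\lesssim\sum_\delta\delta^\theta\min(1,j^{-a}/\delta)\lesssim\begin{cases}\max(j,J)^{\gamma-1}&\text{if }j\le n,\\ n^{\gamma-1}(n/j)^a&\text{if }j>n.\end{cases}$$
By (8),
$$\|\Omega\|_2^2\lesssim\Phi,\qquad\|\Omega\|_\infty\lesssim J^{\gamma-1}\lesssim\sqrt{\Phi/J}. \tag{15}$$

*Step 2: the weighted noise is nearly isotropic.* Condition on the process up to the start of block $1$, on the event where (15) holds and $\dim S\le c_2J$. Write $m=m_1$ and $\tau_0=\operatorname{tr}\Omega/m$.

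For a unit vector $x\in S$, the coefficients $\langle x,z_t\rangle$ are predictable. Represent the innovations as Brownian increments and change time. On an extension of the probability space, this gives a Brownian motion $\beta$ with covariance $\Omega$ such that
$$\sum_{t\in\mathcal T_1}\langle x,z_t\rangle W^{1/2}\varepsilon_{t+1}=\beta\big(m\langle x,G_1x\rangle\big).$$
The process $\mathcal M_s=\|\beta(s)\|^2-s\operatorname{tr}\Omega$ is a martingale, and
$$\log\mathbb Ee^{\lambda\mathcal M_s}\le2\lambda^2s^2\|\Omega\|_2^2\qquad\text{for }|\lambda|\le(4s\|\Omega\|_\infty)^{-1}.$$
By Doob's inequality, with probability at least $1-2e^{-y}$,
$$\sup_{s\le2m}|\mathcal M_s|\lesssim m\big(\|\Omega\|_2\sqrt y+\|\Omega\|_\infty y\big).$$
On $\mathcal E$, this supremum bounds $m^2|\langle x,(U_1^*WU_1-\tau_0G_1)x\rangle|$. Take a union bound over a $1/4$-net of the unit sphere of $S$, with $y$ a large multiple of $J$.

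Let $F=W^{1/2}E$. The same argument applies to $\Pi_FW^{1/2}$ in place of $W^{1/2}$, and $\operatorname{tr}(\Pi_F\Omega\Pi_F)\le r\|\Omega\|_\infty$. Put $N=W^{1/2}U_1G_1^{-1/2}$. By (15), outside a negligible event,
$$\|N^*N-\tau_0\mathrm{Id}\|_\infty\le\tau,\qquad\|\Pi_FN\|_\infty^2\le\tau,\qquad\text{where }\tau\asymp\sqrt{\Phi J}/n. \tag{16}$$

*Step 3: the selected directions capture the signal.* We have $W^{1/2}\hat\Theta_1G_1^{1/2}=A+N$, where $A=W^{1/2}(\Theta+B_1)G_1^{1/2}$ has its range in $F$. Since $\operatorname{rank}A\le r$,
$$s_{r+1}(A+N)^2\le\|N\|_\infty^2\le\tau_0+\tau.$$
For a unit vector $x\in S$ with $Px=0$, (16) then gives
$$\tau_0+\tau\ge\|Ax+\Pi_FNx\|^2+\|\Pi_{F^\perp}Nx\|^2\ge\|Ax+\Pi_FNx\|^2+\tau_0-2\tau.$$
The term $\tau_0$ cancels, and $\|Ax\|\le3\sqrt\tau$. Hence $\|A(\mathrm{Id}-P)\|_2^2\le9r\tau$.

Set $\Theta^\circ=(\Theta+B_1)G_1^{1/2}PG_1^{-1/2}$, so that $\Theta^\circ=\Theta^\circ\Pi_{\mathcal V}$. By (14), Lemma 9(a) and (8),
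$$\|\Theta^\circ-\Theta\|_2^2\lesssim\tau/\Phi+J^{-b}\lesssim\varphi_n .$$

*Step 4: refitting.* On block $2$, the fitted values are the projection of the signal $(\rho X_t)$ plus the projection of the noise. The first projection approximates the signal at least as well as $(\Theta^\circ z_t)$ does. Hence, on $\mathcal E$,
$$\frac1{m_2}\sum_{t\in\mathcal T_2}\|\tilde\Theta z_t-\rho X_t\|^2\le\frac1{m_2}\sum_{t\in\mathcal T_2}\|\Theta^\circ z_t-\rho X_t\|^2+2\|U_2\Pi_{\mathcal V}\|_2^2 .$$
Apply Lemma 9(b) with $T=\Theta^\circ$ and with $T=\Theta$, and use $G_2\succeq\mathrm{Id}/2$. Outside a negligible event, this gives
$$\|\tilde\Theta-\Theta\|_2^2\lesssim\varphi_n+\|U_2\Pi_{\mathcal V}\|_2^2.$$
By (11), the last term has expectation on $\mathcal E$ at most of order $r/n\lesssim\varphi_n$. Conclude by Lemma 9(b) and (9). ∎

#### 7.3.4 Selection

**Lemma 11.** *Let $(\hat\rho_k)$ be the list of candidates and let $\mathcal L_k=\|(\hat\rho_k-\rho)C^{1/2}\|_2^2$. Under $\mathbf A_1$,*
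$$\mathcal R(\hat\rho^{\rm ad})\lesssim\min_k\mathbb E\mathcal L_k+\log\log n/n .$$

**Proof.** Put $\Delta_k=\hat\rho_k-\rho$. With sums over the $m\asymp n$ validation times, set
$$\hat{\mathcal L}_k=\frac1m\sum_t\|\Delta_kX_t\|^2,\qquad Y_k=\sum_t\langle\varepsilon_{t+1},\Delta_kX_t\rangle .$$
Since $\|C_\varepsilon\|_\infty\le L$, successive conditioning gives
$$\mathbb E\exp\{(\pm Y_k-m\hat{\mathcal L}_k/4)/(2L)\}\le1.$$
The list has polylogarithmic size, so $Y=\max_k(|Y_k|-m\hat{\mathcal L}_k/4)_+$ satisfies $\mathbb EY\lesssim\log\log n$. The selected index $\hat k$ minimizes $m\hat{\mathcal L}_k-2Y_k$. Therefore
$$\hat{\mathcal L}_{\hat k}\le3\min_k\hat{\mathcal L}_k+8Y/m .$$

It remains to compare $\hat{\mathcal L}_k$ with $\mathcal L_k$. Let $X'$ be the stationary solution driven by the same innovations after time $\lfloor n/2\rfloor+1$, and by independent copies up to that time. It is independent of the candidates. At validation times, $\|X_t-X_t'\|$ is at most $q^{n/20}$ times a fixed variable with bounded second moment. Replacing $X$ by $X'$ thus changes all the $\hat{\mathcal L}_k^{1/2}$ by at most one variable of mean square $o(1/n)$.

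Given the candidates, $(\Delta_kX_t')_t$ is a Gaussian vector with mean squared norm $m\mathcal L_k$. By Lemma 12, its covariance has operator norm at most of order $(\mathcal L_k+t_n^{-1})\log^3n$. Gaussian concentration of the norm shows that, outside a negligible event, for all $k$,
$$\Big|\Big(\frac1m\sum_t\|\Delta_kX'_t\|^2\Big)^{1/2}-\mathcal L_k^{1/2}\Big|\le\frac12(\mathcal L_k+t_n^{-1})^{1/2}.$$
Combining these bounds with (9) proves the lemma. ∎

**Proof of Theorem 3(iv).** The preceding proofs bound $\mathbb E\mathcal L_k$, and they allow $J$ to vary by a factor $2$. So $\alpha$ can be taken in the grid. Rounding $\theta$ to the grid changes each coefficient of $W$ by a factor at most $2$, which preserves (14) and (15). The list therefore contains a suitable candidate in every case, and Lemma 11 applies. ∎

### 7.4 Proof of Proposition 7

Use the construction of Section 7.2 with $I=1$, $\rho x=f(x)(e_1+w)$, $J\asymp n^{1/(b+1)}$ and $h^2=cJ^{-b}\asymp J/n$. This model belongs to $\mathfrak M_{1,1}$. We work in the span of $g_1,\dots,g_J,e_1,w$, where $C$ is invertible. By Lemma 12 and (17) below,
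$$\|C^{-1/2}C_nC^{-1/2}-\mathrm{Id}\|_\infty=o_P(1).$$

Let $\lambda=J^{-a}$ and let $P$ be the projection on the inputs, so that $PC=\lambda P$. The vector $y=\rho^*e_1$ satisfies $Py=y$ and $\lambda\|y\|^2=h^2$. Its estimate $\hat y=\hat\rho_\alpha^*e_1$ solves
$$(C_n+\alpha)\hat y=C_ny+z,\qquad z=\frac1n\sum_{t<n}\langle\varepsilon_{t+1},e_1\rangle X_t.$$
Since $\mathbb E\|C^{-1/2}z\|^2\lesssim J/n$, we have, uniformly in $\alpha$,
$$\|C_n^{1/2}\hat y\|\le\|C_n^{1/2}y\|+\|C_n^{-1/2}z\|=O_P(h).$$
Applying $P$ to the normal equation gives $(\lambda+\alpha)P\hat y=\lambda y+Pz+o_P(\sqrt\lambda h)$. That is,
$$\sqrt\lambda\,(P\hat y-y)=\frac\lambda{\lambda+\alpha}\,\frac{Pz}{\sqrt\lambda}-\frac\alpha{\lambda+\alpha}\sqrt\lambda\,y+o_P(h),$$
again uniformly in $\alpha$.

Given the inputs, $Pz$ is centered Gaussian with covariance $PC_nP/n$. So $Pz/\sqrt\lambda$ has norm $(1+o_P(1))\sqrt{J/n}$, and its component along $y$ is $O_P(n^{-1/2})=o_P(h)$. Up to $o_P(h)$, the right side is therefore a convex combination of two orthogonal vectors whose norms are of order $h$. With probability tending to one, its norm is at least of order $h$ for all $\alpha$ simultaneously. Conclude by (5). ∎

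## 8 Appendix: concentration inequalities

Say that a centered process $(Y_t)$ is *dominated* by a positive operator $\Lambda$ if
$$\operatorname{Var}\sum_t\langle x_t,Y_t\rangle\le\sum_t\langle x_t,\Lambda x_t\rangle$$
for all finite families $(x_t)$.

**Lemma 12.** *Under $\mathbf A_1$, the process $(X_t)$ is dominated by $\ell_n(C+R)$ and $(Z_t)$ is dominated by $\ell_n(\Sigma+R')$. Here $\ell_n\lesssim\log^3n$, and $R,R'$ are positive operators with trace at most $t_n^{-3}$. If $\operatorname{rank}\rho\le r$, one can take $\ell_n\lesssim1$ and $R=R'=0$.*

**Proof.** Write $X_t=\sum_k\rho^k\varepsilon_{t-k}$. For any summable weights $\pi_k>0$, the Minkowski and Cauchy–Schwarz inequalities show that $(X_t)$ is dominated by
$$\Lambda=\Big(\sum_k\pi_k\Big)\sum_k\pi_k^{-1}\rho^kC_\varepsilon\rho^{*k}.$$
In general, take $\pi_k=q^{(k-k_0)_+}$ with $k_0=\lceil\log^3n\rceil$. In the second sum, the terms $k\le k_0$ add up to at most $C$, and the others have total trace at most of order $q^{2k_0}$.

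Suppose that $\operatorname{rank}\rho\le r$. Reduce $z^{k-1}$ modulo the characteristic polynomial of $\rho$ restricted to its range, whose roots have modulus at most $q$. Newton's interpolation formula gives, for $k\ge1$,
$$\rho^k=\sum_{j=1}^r\beta_{kj}\rho^j\qquad\text{with }|\beta_{kj}|\lesssim k^rq^k.$$
Hence $\rho^kC_\varepsilon\rho^{*k}$ is at most a constant times $k^{2r}q^{2k}C$, and $\pi_k=q^k$ gives the claim.

Finally, $(X_t,\varepsilon_{t+1})$ has covariance $\operatorname{diag}(C,C_\varepsilon)$ and is dominated by $2\operatorname{diag}(\Lambda,C_\varepsilon)$. The process $Z_t$ is its image under $(x,e)\mapsto(x,\rho x+e)$, a map of norm at most $2$. ∎

**Proposition 13.** *Assume $\mathbf A_1$, and let $n^{1/(b+2)}\le J\lesssim n^{1/b}$. Then (10) holds outside a negligible event. If $\operatorname{rank}\rho\le r$, there is $c_1>0$ such that, outside a negligible event,*
$$\pm(\hat\Sigma_0-\Sigma)\preceq\tfrac12(\Sigma+\delta)\qquad\text{for all }\delta\ge(c_1n)^{-a}.$$

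**Proof.** We use the following result [12, Theorem 3.1]. Let $\xi$ be a standard Gaussian vector and let $\mathcal A$ be a set of matrices. Denote its Hilbert–Schmidt radius by $d_2$, its operator norm radius by $d_\infty$, and its Talagrand functional for the operator norm by $\gamma_2$. Then, with probability at least $1-2e^{-y}$,
$$\sup_{A\in\mathcal A}\big|\|A\xi\|^2-\mathbb E\|A\xi\|^2\big|\lesssim\gamma_2(\gamma_2+d_2)+d_2d_\infty+\sqrt y\,d_\infty(\gamma_2+d_2)+y\,d_\infty^2 .$$

Let $Y_1,\dots,Y_m$ be jointly Gaussian and dominated by $\Lambda$, each with covariance $\Gamma\preceq\mathrm{Id}$. For a unit vector $x$, write $m^{-1/2}(\langle x,Y_t\rangle)_t=A_x\xi$. Then $x\mapsto A_x$ is linear, $\|A_x\|_2\le1$, and $\|A_x\|_\infty\le\|\Lambda^{1/2}x\|/\sqrt m$. The majorizing measure theorem gives $\gamma_2\lesssim\sqrt{\operatorname{tr}\Lambda/m}$. Thus, with probability at least $1-2e^{-y}$,
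$$\Big\|\frac1m\sum_tY_t\otimes Y_t-\Gamma\Big\|_\infty\lesssim\sqrt\eta+\eta,\qquad\eta=\frac{\operatorname{tr}\Lambda+y\|\Lambda\|_\infty}m . \tag{17}$$
The bound is dimension-free, so it extends to Hilbert spaces by finite-dimensional projection.

Apply it to $Y_t=(\Sigma+\delta)^{-1/2}Z_t$ with $n^{-a}\le\delta\le1$, and take $y=\delta^{-1/a}$. Since $\Sigma\preceq2\operatorname{diag}(C,C)$, Lemmas 8 and 12 give $\eta\lesssim\ell_n\delta^{-1/a}/m$.

For (10), take $\delta=\alpha$, use $m_k\ge n/\log^3n$, and sum the probabilities over the blocks. For bounded rank, we have $\ell_n\lesssim1$, and we take $\delta=(c_1n)^{-a}$ with $c_1$ small. The resulting inequality persists when $\delta$ increases. ∎

## References

[1] T. W. Anderson. Estimating linear restrictions on regression coefficients for multivariate normal distributions. *Ann. Math. Statist.* 22, 1951.

[2] W. N. Anderson and G. E. Trapp. Shorted operators II. *SIAM J. Appl. Math.* 28, 1975.

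[3] D. Bosq. *Linear Processes in Function Spaces.* Springer, 2000.

[4] G. E. P. Box and G. C. Tiao. A canonical analysis of multiple time series. *Biometrika* 64, 1977.

[5] T. T. Cai and A. Zhang. Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Ann. Statist.* 46, 2018.

[6] J. Chen and D. Sanz-Alonso. Optimal multiscale learning of linear operators. arXiv:2606.16913, 2026.

[7] C. Crambes and A. Mas. Asymptotics of prediction in functional linear regression with functional outputs. *Bernoulli* 19, 2013.

[8] D. Didericksen, P. Kokoszka and X. Zhang. Empirical properties of forecasts with the functional autoregressive model. *Comput. Statist.* 27, 285–298, 2012.

[9] C. Diks and B. Wouters. Noise reduction for functional time series. arXiv:2307.02154, 2023.

[10] J. Jin, Y. Lu, J. Blanchet and L. Ying. Minimax optimal kernel operator learning via multilevel training. arXiv:2209.14430, 2022.

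[11] V. Kargin and A. Onatski. Curve forecasting by functional autoregression. *J. Multivariate Anal.* 99, 2008.

[12] F. Krahmer, S. Mendelson and H. Rauhut. Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.* 67, 2014.

[13] A. Mas and A. Roche. Minimax prediction in the Functional Autoregressive Model. arXiv:2607.04823, 2026.

[14] M. Mollenhauer, N. Mücke and T. J. Sullivan. Learning linear operators: infinite-dimensional regression as a well-behaved non-compact inverse problem. arXiv:2211.08875, 2022.

[15] R. J. Muirhead. *Aspects of Multivariate Statistical Theory.* Wiley, 1982.

[16] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[17] Y. Zhao. Functional autoregression without truncation: a continuous-regularization approach. arXiv:2604.25205, 2026.
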